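# A One-Atom Proof of Convergence for Data-Driven Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Xu showed that a distributionally robust program is stable when its distributional set converges. They also showed that the mean–covariance sets of Delage, Ye and So converge in total variation, with a bound linear in the estimation error. Their proof of this bound uses a minimax theorem, conic duality, a semi-infinite semidefinite program and two box approximations. We replace these steps by one formula, which makes an infeasible distribution feasible by adding a single atom. The constants are explicit, and the closedness and bounded-mean hypotheses are not needed. We include the known short proof of the stability theorem and identify the printed statements that need correction.

**Key Words.** Distributionally robust optimization, error bound, total variation metric, moment constraints

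## 1 Introduction

We study the minimax program

$$\min_{x\in X}\ \sup_{P\in\mathcal P}\ \mathbb E_P[f(x,\xi)],\tag{1.1}$$

in which $X\subset\mathbb R^n$ is closed, $f$ is continuous, and $\mathcal P$ is a set of candidate distributions for a random vector $\xi$ with values in $\Xi\subset\mathbb R^k$. The model originates with Scarf [11]. In applications $\mathcal P$ is replaced by a set $\mathcal P_N$ estimated from $N$ samples, such as the mean–covariance set of Delage and Ye [2] and So [12]. Dupačová [3] studied the effect of estimating moments in this way.

Sun and Xu [13] analyze the replacement in two steps. The first transfers convergence of $\mathcal P_N$ to optimal values and solutions [13, Theorems 3.1 and 3.2]. It is now known to follow from a two-line comparison of suprema; see Pichler and Xu [7] and Tsang and Shehadeh [14, Appendix F]. The second proves that the sets converge and culminates in [13, Theorems 4.1 and 4.2]. The difficulty lies in this second step, and we take these two theorems as the main result to be reproved.

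Later error bounds for moment systems are due to Zhang, Xu and Zhang [15] and to Liu, Pichler and Xu [6]. They assume Slater type conditions and, to our knowledge, also rest on Lagrange duality. Our argument is closer to two other sources. Restoring feasibility by a convex combination is Robinson's idea [8, 9]. Chen and Roth [1] repair couplings by mixing, and their Example 4 uses shifted Dirac measures to verify an interiority condition for the Delage–Ye system. That observation, combined with Robinson's regularity theory, would give an error bound for a fixed set. What we add is a closed formula for the atom and its weight. It requires no general theorem and works uniformly as the set varies.

The paper contains the following.

- We prove all parts of [13, Theorems 4.1 and 4.2] from one short computation, Lemma 4.2. The proof covers both settings of [13, Section 4.3]: no support constraint, and a closed convex support constraint.
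- We prove [13, Theorems 3.1 and 3.2] by the known comparison of suprema. We claim no novelty or further simplification here. The two-sided exponential estimates are false as printed, and we give the correction.
- We prove the Hoffman type bound [13, Lemma 4.1] by mixing, under a relative interior condition. Without an added condition that bound is false.

Our theorems are numbered like their counterparts in the May 2013 preprint [13]. The corrections concern that version; we have not compared it with the journal version.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm, so that $\|A\|\le\|A\|_F$. Positive parts are taken componentwise for vectors and spectrally for symmetric matrices. Thus $\|A_+\|$ is the least $t\ge0$ with $A\preceq tI$. The Dirac measure at $z$ is $\delta_z$.

## 2 The data-driven problem

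### 2.1 Formulation

Let $\mathcal P$ and $\mathcal P_N$ be nonempty sets of probability measures on $\Xi$. Put

$$v(x):=\sup_{P\in\mathcal P}\mathbb E_P[f(x,\xi)],\qquad v_N(x):=\sup_{P\in\mathcal P_N}\mathbb E_P[f(x,\xi)].$$

Their infima over $X$ are $\vartheta$ and $\vartheta_N$, and their sets of minimizers are $X^*$ and $X_N$.

In [13] the measures live on a space $\Omega$ that $\xi$ maps onto $\Xi$. Our proofs apply there too, with $\delta_z$ read as the Dirac measure at any $\omega$ such that $\xi(\omega)=z$.

### 2.2 Metrics

The total variation metric and the pseudometric generated by $f$ are

$$d_{TV}(P,Q):=\sup_{|h|\le1}\big(\mathbb E_P[h]-\mathbb E_Q[h]\big),\qquad \mathscr D(P,Q):=\sup_{x\in X}\big|\mathbb E_P[f(x,\xi)]-\mathbb E_Q[f(x,\xi)]\big|.$$

Here $h$ is measurable, and expectations of $f$ are taken to be finite, as the definition of $\mathscr D$ requires. For sets of measures, let

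$$\mathscr D(\mathcal A,\mathcal B):=\sup_{Q\in\mathcal A}\inf_{P\in\mathcal B}\mathscr D(Q,P),\qquad \mathscr H(\mathcal A,\mathcal B):=\max\{\mathscr D(\mathcal A,\mathcal B),\mathscr D(\mathcal B,\mathcal A)\}.$$

The Hausdorff distance built in the same way from $d_{TV}$ is $\mathbb H_{TV}$.

If $Q,R$ are probability measures, $s\ge0$ and $P=(Q+sR)/(1+s)$, then

$$P-Q=\frac{s}{1+s}(R-Q),\qquad\text{so}\qquad d_{TV}(P,Q)\le2s.\tag{2.2}$$

## 3 Asymptotic analysis

We say that random variables $Z_N$ have *exponential tails* if for each $\epsilon>0$ there are $\alpha,\beta>0$ with $\mathrm{Prob}(Z_N\ge\epsilon)\le\alpha e^{-\beta N}$ for all large $N$. Write $\mathscr H_N:=\mathscr H(\mathcal P_N,\mathcal P)$.

**Theorem 3.1** *Suppose $v$ is finite on $X$. Then, for every $x\in X$,*

$$-\mathscr D(\mathcal P,\mathcal P_N)\le v_N(x)-v(x)\le\mathscr D(\mathcal P_N,\mathcal P).\tag{3.3}$$

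*In particular:*

*(i) If $\mathscr H_N\to0$ almost surely, then $\sup_X|v_N-v|\to0$ almost surely.*

*(ii) If $\mathscr D(\mathcal P_N,\mathcal P)$ has exponential tails, so does $\sup_X(v_N-v)$. If $\mathscr H_N$ has exponential tails, so does $\sup_X|v_N-v|$.*

The hypotheses of [13, Theorem 3.1] make $v$ finite. Their convexity and compactness conditions are not needed.

**Proof of Theorem 3.1.** For $Q\in\mathcal P_N$ and $P\in\mathcal P$ we have $\mathbb E_Q[f(x,\xi)]\le v(x)+\mathscr D(Q,P)$. Taking the infimum over $P$ and then the supremum over $Q$ gives the upper bound. Exchanging the sets gives the lower bound. ■

**Theorem 3.2** *Suppose $v$ and $\vartheta$ are finite. Then $\vartheta_N-\vartheta$ obeys the bounds in (3.3), and hence the analogues of (i) and (ii). If $v$ is lower semicontinuous and $\mathscr H_N\to0$ almost surely, then $\limsup_N X_N\subset X^*$ almost surely.*

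**Proof.** The bounds (3.3) do not depend on $x$, so they pass to the infima. If $x_N\in X_N$, then $v(x_N)\le\vartheta_N+\mathscr H_N\le\vartheta+2\mathscr H_N$. By lower semicontinuity, every cluster point of such points lies in $X^*$. ■

The proof of [13, Theorem 3.2] obtains continuity of $v$ from [13, Assumption 2.2], although the statement does not list that assumption. Under it, $v$ is a finite supremum of equi-Lipschitz functions, so Theorem 3.2 applies.

**Example 3.1** The two-sided exponential estimates in [13] are asserted under a tail bound on $\mathscr D(\mathcal P_N,\mathcal P)$ alone. This is insufficient.

Take $X=\{0\}$, $\Xi=[0,1]$ and $f(x,\xi)=\xi$. Let $\mathcal P$ contain all distributions on $\Xi$, and sample from the uniform distribution $U$. Set $\mathcal P_N=\{U\}$ if the first sample is at most $1/N$, and $\mathcal P_N=\mathcal P$ otherwise. These sets are convex and weakly compact, $\mathscr D(\mathcal P_N,\mathcal P)=0$, and almost surely $\mathscr H_N=0$ for large $N$. Yet $v-v_N=\vartheta-\vartheta_N=1/2$ with probability $1/N$.

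## 4 Approximation of the distributional set

### 4.1 General moment systems

This subsection is not used in Section 4.2. Let $\psi:\Xi\to\mathbb R^q$ be measurable. Split the coordinates into equality indices $E$ and inequality indices $I$, and put

$$K:=\{y:y_E=\mu_E,\ y_I\le\mu_I\},\qquad \mathrm{res}(y):=\|y_E-\mu_E\|+\|(y_I-\mu_I)_+\|.$$

We consider measures that integrate $\psi$. Let $\mathcal M$ be the convex set of their moment vectors $\mathbb E_P[\psi]$, and let $\mathcal P_K:=\{P:\mathbb E_P[\psi]\in K\}$.

We use Hoffman's lemma [5]: for a consistent finite system of linear equations and inequalities in $\mathbb R^q$, the distance from any point to the solution set is at most a fixed multiple of its residual.

**Lemma 4.1** *If $K$ meets the relative interior of $\mathcal M$, there is a constant $C$ such that $d_{TV}(Q,\mathcal P_K)\le C\,\mathrm{res}(\mathbb E_Q[\psi])$ for all $Q$.*

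**Proof.** Choose $c\in K$ and $\rho>0$ such that $\mathcal M$ contains the closed ball of radius $\rho$ about $c$ in the affine hull $\mathrm{aff}\,\mathcal M$. Hoffman's lemma for $K\cap\mathrm{aff}\,\mathcal M$ gives

$$\mathbb E_Q[\psi]=y+w,\qquad y\in K\cap\mathrm{aff}\,\mathcal M,\qquad \|w\|\le H\,\mathrm{res}(\mathbb E_Q[\psi]),$$

with $H$ independent of $Q$. We may assume $w\ne0$. Put $s=\|w\|/\rho$ and choose $R$ with $\mathbb E_R[\psi]=c-w/s$. Then $(Q+sR)/(1+s)$ has moment vector $(y+sc)/(1+s)\in K$. By (2.2), $C=2H/\rho$ suffices. ■

The hypothesis follows from the Slater type condition $0\in\mathrm{int}(\mathcal M-K)$, since relative interiors satisfy $\mathrm{ri}(\mathcal M-K)=\mathrm{ri}\,\mathcal M-\mathrm{ri}\,K$ [10, Corollary 6.6.2].

**Example 4.1** Closedness of $\mathcal P_K$, the only hypothesis in [13, Lemma 4.1], is not enough. On $\Xi=[0,1]$, the constraint $\mathbb E_P[\xi]=0$ defines $\{\delta_0\}$. For $0<t\le1$, the measure $\delta_t$ has residual $t$ and lies at distance $2$ from this set.

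### 4.2 The mean–covariance set of Delage, Ye and So

Let $\Xi$ be closed and convex, possibly all of $\mathbb R^k$. Measures are assumed to have finite second moments, so that the residuals below are defined. Write

$$m(Q):=\mathbb E_Q[\xi],\qquad M_\mu(Q):=\mathbb E_Q[(\xi-\mu)(\xi-\mu)^T].$$

For a compact convex set $B\subset\mathbb R^k$ containing $0$ and a matrix $S\succ0$, define

$$\mathcal A(\mu,B,S):=\{P:\ m(P)-\mu\in B,\ \ M_\mu(P)\preceq S\}.$$

Call $\sigma>0$ *admissible* for $(\mu,S)$ if $S\succeq\sigma^2I$ and $\Xi$ contains the closed ball of radius $\sigma$ about $\mu$.

**Lemma 4.2** *(One atom restores feasibility). Let $\sigma$ be admissible for $(\mu,S)$. Given $Q$, put*

$$s:=\frac{\mathrm{dist}(m(Q)-\mu,B)}{\sigma}+\frac{\|(M_\mu(Q)-S)_+\|}{\sigma^2}.$$

*There is a point $z$ with $\|z-\mu\|\le\sigma$ such that $P:=(Q+s\delta_z)/(1+s)$ belongs to $\mathcal A(\mu,B,S)$. Hence $d_{TV}(Q,\mathcal A(\mu,B,S))\le2s$.*

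The position of the atom cancels the error in the mean. Division by $1+s$ removes the excess second moment.

**Proof of Lemma 4.2.** If $s=0$, then $Q$ is already feasible. Otherwise write $m(Q)-\mu=b+w$, where $b$ is the nearest point of $B$, and take

$$z:=\mu-w/s.$$

Since $\|w\|\le\sigma s$, we have $\|z-\mu\|\le\sigma$, so $z\in\Xi$. Moreover $m(P)-\mu=b/(1+s)\in B$, and

$$(1+s)M_\mu(P)=M_\mu(Q)+\frac{ww^T}{s}\preceq S+\big(\|(M_\mu(Q)-S)_+\|+\sigma\|w\|\big)I=S+s\sigma^2I\preceq(1+s)S.$$

The distance bound is (2.2). ■

#### 4.2.1 The sampled sets

Let the true distribution on $\Xi$ have mean $\mu_0$ and covariance $\Sigma_0\succ0$. Let $\mu_N,\Sigma_N$ be the empirical mean and covariance of $N$ independent samples. Let $\gamma_1^N\to0$ and $\gamma_2^N\to1$, as So's parameters do, and put $S_N:=\gamma_2^N\Sigma_N$.

We fix a sample path on which $\mu_N\to\mu_0$ and $\Sigma_N\to\Sigma_0$, as happens almost surely. We consider all $N$ for which the model is defined, meaning $\Sigma_N\succ0$, $\gamma_1^N\ge0$ and $\gamma_2^N>0$. The sets in [13, Section 4.3] are

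$$\begin{aligned}
\mathcal P&=\mathcal A(\mu_0,\{0\},\Sigma_0),\\
\mathcal P_N&=\mathcal A(\mu_N,\{b:b^T\Sigma_N^{-1}b\le\gamma_1^N\},S_N),\\
\mathcal P_N^j&=\mathcal A(\mu_N,[-r_j^N,r_j^N],S_N),\qquad j=1,2.
\end{aligned}$$

Here $r_j^N=(\lambda_j\gamma_1^N)^{1/2}(1,\dots,1)^T$, where $\lambda_1$ and $\lambda_2$ are the largest and smallest eigenvalues of $\Sigma_N^{-1}$. We need no comparison between the boxes and the ellipsoid. The boxes appear only because the original theorems also make assertions about them.

Let $\mathcal A_N=\mathcal A(\mu_N,B_N,S_N)$ denote any of the three sampled sets, and put

$$a_N:=\|\mu_N-\mu_0\|,\qquad e_N:=\|S_N-\Sigma_0\|,\qquad \rho_N:=\max_{b\in B_N}\|b\|.$$

All three quantities tend to zero.

A distribution on $\Xi$ with nonsingular covariance has its mean $\mu$ in the interior of $\Xi$. Otherwise, convexity would give $u\ne0$ with $u^T(\xi-\mu)\ge0$ on $\Xi$. This variable has mean zero, so it would also have variance zero.

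Applying this to the true and empirical distributions shows that $(\mu_0,\Sigma_0)$ and each $(\mu_N,S_N)$ have admissible numbers. If $2\sigma$ is admissible for $(\mu_0,\Sigma_0)$, then $\sigma$ is admissible for $(\mu_N,S_N)$ for all large $N$. Decreasing $\sigma$ to cover the finitely many remaining $N$, **we fix one $\sigma$ admissible for all these pairs.**

Constants denoted by $C$ below are independent of $Q$ and $N$. If only large $N$ are considered, $\sigma$ and $C$ can also be chosen independently of the sample path.

#### 4.2.2 Error bound and convergence

We first record the effect of changing the centre. With $u=m(Q)-\mu$ and $h=\mu-\nu$, expansion gives $M_\nu(Q)-M_\mu(Q)=uh^T+hu^T+hh^T$. Therefore

$$\|M_\nu(Q)-M_\mu(Q)\|\le\|\mu-\nu\|\big(2\|m(Q)-\mu\|+\|\mu-\nu\|\big).\tag{4.4}$$

**Theorem 4.1** *There is a constant $C$ such that the following hold for every $Q$.*

*(i)*
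$$d_{TV}(Q,\mathcal P)\le C\big(\|(M_{\mu_0}(Q)-\Sigma_0)_+\|_F+\|m(Q)-\mu_0\|\big).$$

*(ii) For $j=1,2$,*
$$\begin{aligned}d_{TV}(Q,\mathcal P_N^j)\le C\big(&\|(m(Q)-\mu_N-r_j^N)_+\|+\|(\mu_N-m(Q)-r_j^N)_+\|\\&+\|(M_{\mu_0}(Q)-S_N)_+\|_F+a_N\big).\end{aligned}$$

The cases $j=1,2$ are parts (ii) and (iii) of [13, Theorem 4.1]. There the sets are assumed closed, $Q$ must satisfy $\|m(Q)\|\le\eta$, and the constant depends on $\eta$. None of this is needed here.

**Proof of Theorem 4.1.** Part (i) is Lemma 4.2 with $B=\{0\}$.

Part (ii). The distance $d$ from $m(Q)-\mu_N$ to the box is at most the sum of the first two norms on the right. Since $\|m(Q)-\mu_N\|\le d+\rho_N$, inequality (4.4) gives

$$\|(M_{\mu_N}(Q)-S_N)_+\|\le\|(M_{\mu_0}(Q)-S_N)_+\|+a_N(2d+2\rho_N+a_N).$$

Insert this into Lemma 4.2 and use the boundedness of $a_N$ and $\rho_N$. ■

**Theorem 4.2** *For each of the three sampled sets,*

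$$\mathbb H_{TV}(\mathcal A_N,\mathcal P)\le2\Delta_N,\qquad \Delta_N:=\frac{a_N+\rho_N}{\sigma}+\frac{e_N+a_N(a_N+2\rho_N)}{\sigma^2}.\tag{4.5}$$

*In particular, take any $c\ge0$ and put*

$$T_N:=\max\{\|(S_N+c\,a_NI-\Sigma_0)_+\|_F,\ \|(\Sigma_0-S_N)_+\|_F\}.$$

*Then*

$$\mathbb H_{TV}(\mathcal P_N^j,\mathcal P)\le C(T_N+a_N+\|r_j^N\|),\qquad j=1,2,\tag{4.6}$$

$$\mathbb H_{TV}(\mathcal P_N,\mathcal P)\le C(T_N+a_N+\|r_1^N\|+\|r_2^N\|).\tag{4.7}$$

Inequalities (4.6) and (4.7) are the three assertions of [13, Theorem 4.2].

**Proof of Theorem 4.2.** If $Q\in\mathcal A_N$, then $\|m(Q)-\mu_0\|\le a_N+\rho_N$, and (4.4) gives

$$M_{\mu_0}(Q)-\Sigma_0\preceq\big(e_N+a_N(a_N+2\rho_N)\big)I.$$

If $Q\in\mathcal P$, then $\mathrm{dist}(m(Q)-\mu_N,B_N)\le a_N$, and (4.4) gives

$$M_{\mu_N}(Q)-S_N\preceq(e_N+a_N^2)I.$$

In both cases Lemma 4.2 moves $Q$ into the other set with $s\le\Delta_N$. This proves (4.5).

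For (4.6) and (4.7), note that $\Delta_N\le C(e_N+a_N+\rho_N)$ and

$$e_N=\max\{\|(S_N-\Sigma_0)_+\|,\|(\Sigma_0-S_N)_+\|\}\le T_N.$$

For the boxes, $\rho_N=\|r_j^N\|$. For the ellipsoid, $\rho_N=(\gamma_1^N\|\Sigma_N\|)^{1/2}\le\|\Sigma_N\|\,\|r_1^N\|$, because $\lambda_1\ge1/\|\Sigma_N\|$. As $\|\Sigma_N\|$ is bounded, both inequalities follow. ■

Because the corrected measure is explicit, we can connect this result with Section 3 even when $f$ is unbounded.

**Corollary 4.1** *Suppose $|f(x,\xi)|\le L(1+\|\xi\|^2)$ on $X\times\Xi$. Then, almost surely,*

$$\sup_X|v_N-v|\le\mathscr H(\mathcal P_N,\mathcal P)\le C\Delta_N\longrightarrow0.$$

**Proof.** Let $Q$ belong to one of the two sets, and let $P=(Q+s\delta_z)/(1+s)$ be the member of the other set constructed above. By (2.2),

$$\mathscr D(P,Q)\le\Delta_N L\big(2+\|z\|^2+\mathbb E_Q[\|\xi\|^2]\big).$$

The last factor is bounded uniformly in $Q$ and $N$. Indeed, $z$ is within $\sigma$ of $\mu_0$ or $\mu_N$, and $\mathbb E_Q[\|\xi-\mu\|^2]\le\mathrm{tr}\,S$ on $\mathcal A(\mu,B,S)$. The same moment bound makes $v$ finite, so Theorem 3.1 applies. ■

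Our last example shows that the linear bounds do not extend to arbitrary nonconvex $\Xi$, even when $\Xi$ is finite and equals the support of the true distribution.

**Example 4.2** Let the true distribution be uniform on $\Xi=\{-1,1\}\times\{-1,0,1\}$. Then $\mu_0=0$ and $\Sigma_0=\mathrm{diag}(1,2/3)$. For $P\in\mathcal P$, the matrix $\Sigma_0-M_0(P)$ is positive semidefinite with first diagonal entry zero. Hence $\mathbb E_P[\xi_1\xi_2]=0$.

For $0<t\le1/3$, let $Q_t$ put mass $t/2$ at each of $\pm(1,1)$ and mass $(1-t)/2$ at each of $\pm(1,0)$. Testing with $h=\xi_1\xi_2$ gives $d_{TV}(Q_t,\mathcal P)\ge t$. On the other hand, $m(Q_t)=0$ and

$$u^T(M_0(Q_t)-\Sigma_0)u=2tu_1u_2-(2/3-t)u_2^2\le3t^2u_1^2.$$

Thus $Q_t$ has residual $O(t^2)$ and belongs to $\mathcal A(0,\{0\},(1+3t^2)\Sigma_0)$, although its distance from $\mathcal P$ is at least $t$. This square-root behaviour of degenerate semidefinite systems is familiar; see [4].
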